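# The Decision-Relevant Fraction of Prediction Error: Nearly Tight Label Savings for Every Randomly Oriented Feasible Region

Claude

*Autonomous unpublished manuscript*

An active learner for contextual stochastic linear optimization (CSLO) can choose labels to reduce prediction error, or it can exploit the downstream feasible region. For every compact region, with performance averaged over its orientation, we determine the largest possible gap between these approaches, up to a logarithmic factor in labels and a constant factor in accuracy. The gap is $1/\kappa$, where $\kappa$ is the fraction of a random squared prediction error that must be corrected to remove most of the decision loss.

For every hypothesis class with bounded conditional means, a decision-focused learner with $n$ expected labels and normalized regret $\epsilon$ yields a predictor of the cost direction with risk $O(\epsilon)$, using $O(n\log(1/\epsilon)/\kappa)$ expected labels. Conversely, for every region we construct a finite class on which reaching risk a small constant times $\epsilon$ requires the factor $\Omega(1/\kappa)$. The constants do not depend on the dimension, the class, or the region. For a fixed strongly convex region, $\kappa$ stays bounded away from zero. For a matroid on $d$ elements with Gaussian width $\omega$, and $\epsilon$ below a constant times $1/\log d$, the gap $1/\kappa$ has order $d/(\omega\sqrt\epsilon)$.

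## 1 INTRODUCTION

In CSLO, a model predicts a cost vector from features, and a linear program turns the prediction into a decision. Features are often cheap, while observing a cost vector requires an experiment. Active learning chooses these experiments sequentially. Its *label complexity* is the number needed to reach a given performance.

Labels can be chosen with the optimization problem in mind, or only to improve the prediction. The second approach is simpler, and its data can serve other decisions. The paper that motivates this work [Anonymous, 2024] asks whether prediction uncertainty is an adequate measure of a label's value when the loss comes from a decision. It proves upper bounds for one such algorithm. These leave the underlying question open: *how many labels can any algorithm save by taking the decision into account?*

Without a normalization, the saving is unbounded. If all plausible cost vectors lie in one normal cone of a polytope, the decision needs no labels. We exclude this alignment by averaging over the orientation of the feasible region, which is revealed to the decision-focused learner. The shape of the region, the feature distribution, the noise, and the hypothesis class are arbitrary, provided that the conditional means are bounded.

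The answer is geometric. Perturb a random cost vector in a random direction, and find the smallest correction that removes most of the resulting decision loss. The squared size of the correction, relative to that of the perturbation, is the *decision-relevant fraction*. We write $\kappa$ for its smallest value over the relevant perturbation sizes (Definition 1). In the averaged model, with labels counted in expectation, our contributions are as follows.

- **An upper bound for every class.** If normalized regret $\epsilon$ is attainable with $n$ labels, then prediction risk $O(\epsilon)$ is attainable with $O(n\log(1/\epsilon)/\kappa)$ labels. These predictions have regret $O(\epsilon)$ on every randomly oriented region (Theorem 1).
- **A lower bound for every region.** On some finite class with Gaussian noise, the factor $\Omega(1/\kappa)$ is necessary for a risk that is smaller by a constant factor. This applies to every acquisition policy that ignores the orientation (Theorem 2).
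- **Evaluations of $\kappa$.** For a region with a curved part, the saving is at most logarithmic, with constants depending on the region. For matroids and $\epsilon\lesssim1/\log d$, we find the dependence of $\kappa$ on both dimension and accuracy (Section 4).

### 1.1 Example of application: Treatment design

Consider two problems with $d$ unknown treatment effects. In the first, a doctor chooses one of three doses for each of $d/3$ drugs, with no constraints between drugs. In the second, the doctor chooses one of $d$ therapies.

A relative prediction error $\theta$ changes the dose of about a $\theta$ fraction of the drugs, so about that fraction of the error matters. The choice of a single therapy changes only when the best two are nearly tied, and then only one direction out of $d$ matters. For small $\epsilon$, our results give largest savings of order $1/\sqrt\epsilon$ and $d/\sqrt{\epsilon\log d}$ for these two shapes, in the averaged model and up to a factor $\log(1/\epsilon)$.

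### 1.2 Related work

Elmachtoub and Grigas [2022] introduced the Smart Predict-then-Optimize (SPO) loss. Active learners for it select labels by distance to degeneracy [Liu et al., 2023], prediction uncertainty [Anonymous, 2024], or directional uncertainty [Wan et al., 2026]. The last paper obtains an earlier stopping time than a decision-blind design under a suboptimality-gap assumption. These works analyze particular algorithms, whereas we compare optimal label complexities.

Liu and Grigas [2021] and Hu et al. [2022] bound regret by surrogate risk or estimation error. Ziliaskopoulos et al. [2026] show that population regret on a polytope is locally quadratic. Our reduction goes the other way, from decisions to predictions. Bennouna et al. [2025] characterize the noiseless linear measurements that determine an optimal decision, which is a related notion of relevance.

For Hölder classes, active learning improves classification rates under margin conditions [Locatelli et al., 2017], but not squared-loss rates [Castro et al., 2005]. Hanneke and Yang [2019] observe that analyzing a surrogate risk can miss the gains of active learning. We know of no earlier comparison that covers all classes and is nearly tight for each feasible region.

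Several ideas in the proofs come from elsewhere. Recovering a regression function from many decision rules is the idea of the probing reduction [Langford and Zadrozny, 2005]. For a segment, Lemma 2 is a statement about consistent reconstruction from one-bit measurements [Jacques et al., 2013]. Its general form was suggested by the small-ball approach to random sections of Klartag and Vershynin [2007]. Dividing the information in an event among independent coordinates is familiar from parallel repetition [Raz, 1998]. The definition of $\kappa$ resembles the statistical dimension of Amelunxen et al. [2014].

## 2 FROM DECISION-FOCUSED LEARNING TO PREDICTION

This section introduces the model, presents the reduction, and analyzes its label complexity. Norms are Euclidean and logarithms are natural. The letters $C$ and $c_0$ denote positive universal constants whose values may change.

### 2.1 Preliminaries

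Let $d\ge2$, and let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^d$. The feasible region $S\subset\mathbb R^d$ is compact, with diameter $D_S>0$. Write $z(c)=\min_{w\in S}c^\top w$. Fix a measurable minimizer $w^*(c)$ that is invariant under positive scaling, with $w^*(0)=w^*(e_1)$. The regret of a decision and the SPO loss of a prediction are
$$r(w,c)=c^\top w-z(c),\qquad \ell(\hat c,c)=r(w^*(\hat c),c).$$
The function $r(w,\cdot)$ is nonnegative, positively homogeneous, subadditive, and $D_S$-Lipschitz. We **normalize $S$** by scaling it so that $\mathbb E_{c\sim\sigma}z(c)=-1$. Every fixed decision then has average regret one.

A *learning problem* consists of a feature distribution $\mu$ on a space $\mathcal X$ and a class $\mathcal H$ of instances. An instance specifies the label distribution at each feature. We denote it by its conditional mean $h$ and assume that $\|h(x)\|\le1$. A learner watches an i.i.d. stream of features, requests some labels, and stops. Only labels are counted.

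Let $U$ be a Haar-distributed orthogonal matrix, which we call a rotation. We compare two kinds of learner.

- A **decision learner** is told $U$ in advance and returns a rule $w:\mathcal X\to S$. Its regret is $\mathbb E\,r(w(x),Uh(x))$, the excess SPO risk on the region $U^\top S$.
- A **prediction learner** returns unit vectors $\hat h(x)$. Its risk is $\mathbb E[\|h(x)\|-h(x)^\top\hat h(x)]$.

For unit-norm means, the prediction risk is half the mean squared error. In general it measures error in direction, since the length of a cost vector does not affect the decision.

Let $N_{\rm dec}(\epsilon)$ be the infimum of all $n$ such that some decision learner has, on every instance, regret at most $\epsilon$ and at most $n$ expected labels. Both expectations include $U$. Define $N_{\rm pred}(\epsilon)$ in the same way for prediction learners. It does not involve $S$.

**Lemma 1 (Properties of the SPO loss).**

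*(a) Let $w\in S$ be jointly distributed with $U$, and put $v=-\mathbb E[U^\top w]$. Then $\mathbb E\,r(w,Uc)=\|c\|-c^\top v$ for all $c$, and $\|v\|\le1$. If $w=w^*(U\hat c)$ for a fixed unit vector $\hat c$, then $v=\hat c$.*

*(b) For $\alpha>0$, $w\in S$, and all $b,c$,*
$$\ell(\alpha c+b,c)\le r(w,c)+r(w,b)/\alpha.$$
*In particular, $\ell(c+\lambda v,c)\le\ell(c+v,c)$ for $\lambda\in[0,1]$.*

*(c) For $w\in S$, all $c,v$, and a centered random vector $\xi$,*
$$\mathbb E_\xi\,\ell(c+v/3+\xi,c)\le2r(w,c)+r(w,c+v)+Z,$$
*where $Z=z(c)-\mathbb E_\xi z(c+3\xi)\ge0$. If this is applied conditionally, to a pair $(c,\xi)$ with rotation-invariant law and $\|c\|=1$, then $\mathbb EZ\le\frac92\mathbb E\|\xi\|^2$.*

*Proof.* (a) The identity follows from $\mathbb Ez(Uc)=-\|c\|$. Nonnegativity of regret then gives $\|v\|\le1$. The last claim follows from $\mathbb E[Uc\mid U\hat c]=(c^\top\hat c)U\hat c$.

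(b) The decision $w^*(\alpha c+b)$ minimizes $\alpha r(\cdot,c)+r(\cdot,b)$, and both terms are nonnegative. For the second claim with $0<\lambda<1$, take $b=c+v$, $w=w^*(b)$, and $\alpha=(1-\lambda)/\lambda$.

(c) Apply (b) with $\alpha=1$ and $b=(c+v)+(c+3\xi)$. Use subadditivity and $\mathbb E_\xi r(w,c+3\xi)=r(w,c)+Z$. Concavity of $z$ gives $Z\ge0$. Under rotation invariance,
$$\mathbb EZ=\mathbb E\|c+3\xi\|-1\le(1+9\mathbb E\|\xi\|^2)^{1/2}-1.\qquad\square$$

The following elementary consequence explains why $N_{\rm pred}$ is the right benchmark.

**Proposition 1.** *Among decision learners that use $U$ only after all labels are acquired, the label complexity at regret $\epsilon$ is exactly $N_{\rm pred}(\epsilon)$. In particular, $N_{\rm dec}(\epsilon)\le N_{\rm pred}(\epsilon)$.*

*Proof.* By Lemma 1(a), the regret of $w^*(U\hat h(x))$ equals the risk of $\hat h$. Conversely, apply Lemma 1(a) conditionally on the data to obtain a vector $v(x)$ in the unit ball. A random unit vector with mean $v(x)$ has risk equal to the regret. $\square$

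### 2.2 The decision-relevant fraction and the algorithm

Fix a tolerance $\tau\in(0,1/60]$. It should be thought of as a constant, as it is in the abstract and introduction.

**Definition 1 (Decision-relevant fraction).** *For $0<\theta\le1/4$, draw $c\sim\sigma$, and draw $g$ uniformly from the ball of radius $\theta$ in $c^\perp$. Define*
$$\kappa(\theta)=\theta^{-2}\inf\left\{\mathbb E\|\Delta\|^2:\ \mathbb E\,\ell(c+g+\Delta,c)\le\tau\theta^2\right\},$$
*where the random correction $\Delta$ may depend arbitrarily on $(c,g)$. For $0<\epsilon\le\tau/16$, put*
$$\kappa^*(\epsilon)=\inf\{\kappa(\theta):\sqrt{\epsilon/\tau}\le\theta\le1/4\}.$$

By Lemma 1(a), the uncorrected prediction $c+g$ has loss of order $\theta^2$ on every region. Regions differ in how much of $g$ must be undone to remove that loss. Taking $\Delta=-g$ shows that $\kappa\le1$, and Lemma 3 will show that $\kappa^*>0$.

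Algorithm 1 runs a decision learner on simulated orientations. For each feature, it finds the cost direction that best explains the returned decisions. Separate runs settle the sign.

> **Algorithm 1: Prediction from Rotated Decisions**
>
> **Input:** A decision learner $\mathcal A$ and integers $k,m$.
>
> 1. For $j=1,\dots,mk+m$, draw an independent rotation $U_j$. Run a fresh copy of $\mathcal A$ with $U_j$ on fresh data to obtain a rule $w_j$.
> 2. For a feature $x$, let $G(b)$ be the average of $r(w_j(x),U_jb)$ over the first $mk$ runs. Let $G'(b)$ be the average over the last $m$ runs.
> 3. Let $\hat c$ minimize $G$ over the unit sphere.
>
> **Return** as $\hat h(x)$ whichever of $\hat c$ and $-\hat c$ has the smaller value of $G'$.

### 2.3 Label complexity analysis

**Theorem 1 (Upper bound for every learning problem).** *For every normalized region $S$, every $\tau\le1/60$ and $0<\epsilon\le\tau/16$, and every learning problem,*
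$$N_{\rm pred}(C\epsilon/\tau)\ \le\ \frac{C\log(1/\tau)\log(1/\epsilon)}{\kappa^*(\epsilon)}\,N_{\rm dec}(\epsilon).$$

The dimension enters only through $\kappa^*$. The theorem also gives lower bounds for a fixed orientation when the class is symmetric. An example is multi-output linear regression with a Frobenius-norm constraint and isotropic Gaussian noise.

**Corollary 1 (Fixed orientation).** *In the setting of Theorem 1, suppose that $\mathcal H$ is closed under rotating all labels. If a learner for the fixed region $S$ has regret at most $\epsilon$ and at most $n$ expected labels on every instance, then*
$$n\ \ge\ \frac{\kappa^*(\epsilon)\,N_{\rm pred}(C\epsilon/\tau)}{C\log(1/\tau)\log(1/\epsilon)}.$$

*Proof.* Running the learner on labels multiplied by $U$ shows that $N_{\rm dec}(\epsilon)\le n$. $\square$

#### 2.3.1 Proof of Theorem 1

We use the following transportation inequality. If $P$ is uniform on a ball of radius $\theta$ in $\mathbb R^n$, then every law $Q$ has a coupling $(g,V)$ with $g\sim P$, $V\sim Q$, and
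$$\mathbb E\|V-g\|^2\le\frac{2\theta^2}{n}\,\mathrm{KL}(Q\|P).\tag{1}$$
This is Talagrand's inequality for the unit sphere in $\mathbb R^{n+2}$, which has Ricci curvature $n$ [Otto and Villani, 2000]. It passes to the ball because projection onto $n$ coordinates is 1-Lipschitz and sends the uniform law to the uniform law.

Fix a unit vector $c$. Call rotations $U_1,\dots,U_k$ *$\theta$-flat at $c$* if there are a unit vector $u\perp c$ and decisions $w_1,\dots,w_k\in S$ with
$$\frac1k\sum_{j=1}^k\big[r(w_j,U_jc)+r(w_j,U_j(c+4\theta u))\big]\le\frac{\tau\theta^2}{8}.\tag{2}$$
In that case, good decisions may fail to distinguish $c$ from $c+4\theta u$.

**Lemma 2 (Flat directions are unlikely).** *If $\theta\le1/4$ and $k\ge11\log(1/\tau)/\kappa(\theta)$, then $k$ independent rotations are $\theta$-flat at $c$ with probability less than $1/2$.*

*Proof.* Suppose that the probability is at least $1/2$. We construct a correction that is too small for Definition 1. Let $\mathbb P'$ be the law conditioned on flatness, and choose $u$ and the $w_j$ in (2) measurably.

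*Step 1: Blur the flat direction.* Put $\eta=\sqrt\tau/6$. Let $\xi$ be independent and uniform on the ball of radius $\eta\theta$ in $c^\perp$. Set $v=\frac43\theta u+\xi$, so that $\theta\le\|v\|\le2\theta$.

Apply Lemma 1(c) to $U_jc$, $4\theta U_ju$, and $U_j\xi$. Since $Z\ge0$, conditioning on flatness at most doubles its expectation. Hence
$$\frac1k\sum_j\mathbb E'\ell(U_j(c+v),U_jc)\le\frac{\tau\theta^2}{4}+9\eta^2\theta^2=\frac{\tau\theta^2}{2}.\tag{3}$$

*Step 2: Divide the information among the rotations.* Let $\mathsf H$ be Haar measure and $\nu$ the law of $v$ under $\mathbb P'$. Conditioning on flatness changes the law of the rotations by relative entropy at most $\log2$.

Given the rotations, $v$ is uniform on a ball of radius $\eta\theta$ inside a fixed ball of radius $2\theta$. Its mutual information with the rotations is therefore at most $(d-1)\log(2/\eta)$. Thus
$$\mathrm{KL}\big(\mathbb P'_{U_1,\dots,U_k,v}\,\big\|\,\mathsf H^k\otimes\nu\big)\le d\log(2/\eta).$$
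Relative entropy with respect to a product measure is superadditive. Applying this conditionally on $v$, and also without $v$, gives
$$\sum_j\mathrm{KL}(\mathbb P'_{U_j,v}\|\mathsf H\otimes\nu)\le d\log(2/\eta),\qquad\sum_j\mathrm{KL}(\mathbb P'_{U_j}\|\mathsf H)\le\log2.\tag{4}$$

Let $P$ be the joint law of the cost and perturbation in Definition 1. Independently, draw $J$ uniformly from $\{1,\dots,k\}$ and draw $\rho$ with the law of $\|g\|$. Let $Q$ be the law under $\mathbb P'$ of
$$(A,V)=\big(U_Jc,\ \rho\,U_Jv/\|v\|\big).$$
Under $\mathsf H\otimes\nu$, the same construction gives $P$. Convexity, data processing, and (4) yield
$$\mathrm{KL}(Q\|P)\le\frac{d\log(2/\eta)}{k},\qquad\mathrm{KL}(Q_A\|\sigma)\le\frac{\log2}{k}.\tag{5}$$
Since $\rho\le\|v\|$, Lemma 1(b) and (3) give $\mathbb E_Q\ell(A+V,A)\le\tau\theta^2/2$.

*Step 3: Construct the correction.* Let $f=dQ_A/d\sigma$ and $B=\{f<1/2\}$. The function $f\log f-f+1$ is nonnegative and is at least $(1-\log2)/2$ on $B$. By (5), $\sigma(B)\le5/k$.

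Draw $(a,g)\sim P$. If $a\in B$, set $\Delta=-g$, which gives zero loss. Otherwise, use (1) to couple $g$ with $V\sim Q(\cdot\mid A=a)$, and set $\Delta=V-g$.

Outside $B$ we have $\sigma\le2Q_A$, so the expected loss is at most $\tau\theta^2$. By the same comparison, the chain rule, and (5),
$$\kappa(\theta)\le\frac5k+\frac{4}{d-1}\cdot\frac{d\log(2/\eta)}{k}\le\frac{5+8\log(12/\sqrt\tau)}{k}<\frac{11\log(1/\tau)}{k}.$$
This contradicts the assumption on $k$. $\square$

*Proof of Theorem 1.* Take a decision learner with regret at most $\epsilon$, and run Algorithm 1 with
$$k=\lceil11\log(1/\tau)/\kappa^*(\epsilon)\rceil,\qquad m=\lceil22\log(1/\epsilon)\rceil.$$
There are $m(k+1)$ runs, which gives the label bound.

Fix an instance and a feature with $h(x)\ne0$. Put $c=h(x)/\|h(x)\|$ and $\epsilon_x=\mathbb E\,r(w_1(x),U_1c)$. Then $\mathbb EG(c)=\epsilon_x$ and $\int\|h(x)\|\epsilon_x\,d\mu\le\epsilon$.

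*The axis.* Write $\hat c=tc+su$, where $s\ge0$ and $u\perp c$ is a unit vector. Let $\Theta$ consist of the numbers $2^{-i}$, $i\ge2$, that are at least $\sqrt{\epsilon/\tau}$.

Divide the first $mk$ runs into $m$ blocks of size $k$. Let $\mathcal E$ be the event that, for every $\theta\in\Theta$, at least $m/4$ blocks are not $\theta$-flat at $c$. Lemma 2 and Hoeffding's inequality give $\mathbb P(\mathcal E^c)\le|\Theta|e^{-m/8}\le\epsilon$.

Suppose that $\mathcal E$ holds and $s>0$. Choose $\theta=2^{-i}$ with $4\theta\le s<8\theta$. If $\theta\notin\Theta$, then $s^2\le64\epsilon/\tau$. Otherwise, write
$$c+4\theta u=(1-4\theta t/s)\,c+(4\theta/s)\,\hat c.$$
The coefficients lie in $[0,2]$ and $[0,1]$. The non-flat blocks and the optimality of $\hat c$ give
$$\frac{\tau\theta^2}{32}\le G(c)+G(c+4\theta u)\le3G(c)+G(\hat c)\le4G(c).$$
Combining the cases,
$$\mathbb Es^2\le C(\epsilon_x+\epsilon)/\tau.\tag{6}$$

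*The sign.* Choose $c'\in\{\hat c,-\hat c\}$ with $c^\top c'\ge0$, so that $\|c-c'\|^2\le2s^2$. Let $v=-\mathbb E[U_1^\top w_1(x)]$. Lemma 1(a) gives $c^\top v=1-\epsilon_x$ and $\|v\|\le1$, hence $\|v-c\|^2\le2\epsilon_x$. The last $m$ runs are independent of $c'$, so
$$\mathbb E[G'(c')\mid c']=1-c'^\top v=\epsilon_x+(c-c')^\top(v-c)+\tfrac12\|c-c'\|^2\le2\epsilon_x+2s^2.\tag{7}$$

The sum $G'(c')+G'(-c')$ is an average of $m$ independent copies of the width $b(a)=-z(a)-z(-a)$, where $a\sim\sigma$. This width has mean $2$.

For a standard Gaussian vector $\Gamma$, we have $\mathbb Eb(\Gamma)\ge D_S\sqrt{2/\pi}$, and the Gaussian Poincaré inequality gives $\operatorname{Var}b(\Gamma)\le D_S^2$. By homogeneity, $\mathbb Eb(a)^2\le4(1+\pi/2)<11$.

An average of $m$ independent copies of a nonnegative variable $X$ falls below its mean by at least $1$ with probability at most $\exp(-m/(2\mathbb EX^2))$ [Maurer, 2003]. Hence $G'(c')+G'(-c')>1$ except with probability $\epsilon$. On that event, returning $-c'$ requires $G'(c')\ge1/2$. By (7) and Markov's inequality,
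$$\mathbb P(\hat h(x)\ne c')\le\epsilon+4\epsilon_x+4\mathbb Es^2.$$

Finally, $1-c^\top\hat h(x)\le s^2+2\cdot\mathbf 1\{\hat h(x)\ne c'\}$. Apply (6), multiply by $\|h(x)\|\le1$, and integrate over $x$. $\square$

## 3 A NEARLY MATCHING LOWER BOUND FOR EVERY FEASIBLE REGION

We now show that the factor $1/\kappa^*$ in Theorem 1 is necessary for each region separately.

**Theorem 2 (Lower bound for every region).** *Let $S$, $\tau$, and $\epsilon$ be as in Theorem 1. There are a number $n\ge1$ and a learning problem with finitely many features and hypotheses, unit-norm means, and additive $N(0,I_d)$ noise such that*
$$N_{\rm dec}(\epsilon)\le n,\qquad N_{\rm pred}(c_0\epsilon/\tau)\ge\frac{c_0\tau}{\kappa^*(\epsilon)}\,n.$$

For fixed $\tau$, the two theorems differ by a factor $O(\log(1/\epsilon))$ in labels and a constant factor in accuracy. When $\tau\le c_0$, the lower bound holds even if the prediction learner is allowed risk $\epsilon$. By Proposition 1, it applies to every policy that acquires labels without using the orientation.

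The construction rests on the fact that a small correction takes little information to describe. We add features whose labels carry these descriptions.

### 3.1 Proof of Theorem 2

We use two coding theorems of Shannon [Berger, 1971; Cover and Thomas, 2006].

- **Source coding.** Suppose that a pair $(c,w)$ has mutual information $R$ and expected distortion $D$, for a bounded distortion function. For any $\delta_1,\delta_2>0$ and all large $M$, there is a codebook of at most $e^{M(R+\delta_1)}$ sequences with the following property. Its best codeword has expected average distortion at most $D+\delta_2$ on $M$ independent copies of $c$.
- **Channel coding.** For any $\delta>0$ and all large $B$, up to $e^B$ messages can be encoded in at most $CB$ signs. Each message is recovered with probability at least $1-\delta$ after independent $N(0,1)$ noise is added to the signs.

*Step 1: Good decisions need little information.* Choose $\theta\in[\sqrt{\epsilon/\tau},1/4]$ and a feasible correction in Definition 1 with $\mathbb E\|\Delta\|^2\le2\kappa^*(\epsilon)\theta^2$. Put $\lambda=\|c+g/3\|$, so that $1\le\lambda^2\le145/144$. With an independent $\xi\sim N(0,\tau\theta^2I_d/(5d))$, define
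$$y=\frac{c+g/3}{\lambda},\qquad Y=\frac{\Delta}{3\lambda}+\xi,\qquad w=w^*(y+Y).$$

We have $\lambda(y+Y)=c+(g+\Delta)/3+\lambda\xi$. Lemma 1(c), with comparison decision $w^*(c+g+\Delta)$, gives
$$\mathbb E\,r(w,c)\le2\tau\theta^2+\tfrac92\mathbb E\|\lambda\xi\|^2\le3\tau\theta^2.$$
Comparing the conditional law of $Y$ with the law of $\xi$ gives
$$I(c;w\mid y)\le\frac{5d}{2\tau\theta^2}\cdot\frac{\mathbb E\|\Delta\|^2}{9}\le R:=\frac{d\,\kappa^*(\epsilon)}{\tau}.$$

The law of $(c,y)$ is rotation invariant, and hence symmetric in its two unit vectors. Thus $y\sim\sigma$. Given $y$, the vector $c$ has the law $\pi_y$ of $(y+\gamma)/\|y+\gamma\|$, where $\gamma$ is uniform on the ball of radius $\theta/3$ in $y^\perp$. Let $R(y)$ and $D(y)$ be the mutual information and expected regret of $(c,w)$ given $y$. Their averages are at most $R$ and $3\tau\theta^2$.

*Step 2: Build finitely many codes.* Fix a unit vector $e$, and put $\delta=\tau\theta^2/D_S$. Partition the orthogonal group into finitely many cells, of operator-norm diameter at most $\delta$ and probabilities $p_a>0$. Choosing a random point in each cell and applying Markov's inequality gives representatives $U_a$ with
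$$\sum_ap_aR(U_ae)\le3R,\qquad\sum_ap_aD(U_ae)\le9\tau\theta^2.$$

Let $M$ be large and draw $\mathbf c=(c_1,\dots,c_M)\sim\pi_e^M$. Source coding gives codebooks $\mathcal W_a\subset S^M$ with $\log|\mathcal W_a|\le M(R(U_ae)+R)$ such that
$$L(\mathbf c)=\sum_ap_a\min_{\mathbf w\in\mathcal W_a}\frac1M\sum_{i=1}^Mr(w_i,U_ac_i)$$
has mean at most $10\tau\theta^2$. The set $\mathcal G=\{L\le20\tau\theta^2\}$, within the support of $\pi_e^M$, therefore has probability at least $1/2$.

Give each $\mathcal W_a$ a channel code of length $n_a$ and error probability at most $\delta$. Then $\sum_ap_an_a\le n:=CMR$, and $n\ge1$ for large $M$.

*Step 3: Choose the hypotheses.* Put $\beta=\theta/40$. Let $\mathcal P$ be a maximal subset of $\mathcal G$ whose distinct elements satisfy $\sum_i\|c_i-c_i'\|^2\ge M\beta^2$. It is finite by compactness. We claim that
$$|\mathcal P|\ge\tfrac12\exp((d-1)M).\tag{8}$$

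Write $p=d-1$. The coordinates $\gamma$ from Step 1 satisfy $\|\gamma-\gamma'\|\le2\|c-c'\|$. Their ball contains a cube of volume $(2\theta/(3\sqrt p))^p$. For fixed $\gamma'_1,\dots,\gamma'_M$, exponential Markov's inequality with parameter $p/(4\beta^2)$ and a Gaussian integral give
$$\mathbb P\Big(\sum_i\|\gamma_i-\gamma_i'\|^2\le4M\beta^2\Big)\le\exp(pM)\Big(\frac{3\sqrt\pi\,\beta}{\theta}\Big)^{pM}\le\exp(-pM).$$
By maximality, these neighborhoods of the points of $\mathcal P$ cover $\mathcal G$. This proves (8).

For each $\mathbf c\in\mathcal P$, define a hypothesis as follows.

| Features | Total probability, spread evenly | Mean label |
|---|---|---|
| $x_i$, for $1\le i\le M$ | $q=\epsilon/(44\tau\theta^2)$ | $c_i$ |
| $(a,l)$, for $1\le l\le n_a$ | $\epsilon/2$ | $e$ times the $l$th sign encoding the best codeword of $\mathcal W_a$ for $\mathbf c$ |
| $x_0$ | $1-q-\epsilon/2$ | $e$ |

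Every feature has positive probability, so the learner can wait for any feature it needs.

*Step 4: The decision learner.* Given $U$ in cell $a$, label each feature $(a,l)$ once and decode the codeword. Use its decisions at $x_1,\dots,x_M$. This takes at most $n$ expected labels.

The average regret on these features is at most $L(\mathbf c)+2\delta D_S\le22\tau\theta^2$. The two extra terms cover decoding errors and the replacement of $U$ by $U_a$. Use $w^*(Ue)$ at $x_0$ and a fixed decision at the remaining features. The total regret is at most $22q\tau\theta^2+\epsilon/2=\epsilon$.

*Step 5: Every prediction learner.* Suppose that the risk on every hypothesis is at most $q\beta^2/16$, which is a universal multiple of $\epsilon/\tau$. Then
$$\mathbb E\,\frac1M\sum_i\|\hat h(x_i)-c_i\|^2\le\beta^2/8.$$
By Markov's inequality, the nearest element of $\mathcal P$ is the true one with probability at least $1/2$.

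Draw the hypothesis uniformly, and let $N$ be the number of labels. Each label is a unit vector plus standard Gaussian noise, so it adds at most $1/2$ to the mutual information between the hypothesis and the data. Fano's inequality and (8) give
$$\mathbb EN\ge(d-1)M-3\log2\ge dM/4$$
for large $M$. Since $n=CMd\kappa^*(\epsilon)/\tau$, the theorem follows. $\square$

## 4 EXAMPLES OF $\kappa$

Theorems 1 and 2 reduce the comparison to a calculation about $S$. Any explicit correction bounds $\kappa$ from above. The next lemma bounds it from below. Proofs are in Appendix A.

**Lemma 3.** *Every feasible correction in Definition 1 satisfies*
$$\mathbb E\,\ell(c+g+\Delta,\ c+g)\ge\theta^2/50.$$
*In particular, $\kappa(\theta)\ge\theta^2/(50D_S)^2$.*

**Proposition 2 (Curved regions).** *Let $S$ be normalized.*

*(a) If $w^*$ is $L$-Lipschitz on the unit sphere, then $\kappa(\theta)\ge1/(100L)$ for all $\theta\le1/4$.*

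*(b) If $w^*$ has a nonzero derivative on a set of positive measure, then $\inf_\theta\kappa(\theta)>0$ for all $\tau$ below a positive threshold depending on $S$.*

Part (a) covers the strongly convex regions of [Anonymous, 2024]. Part (b) needs only a curved part, such as a spherical patch on a convex boundary. In both cases, on every learning problem, optimal prediction-focused acquisition comes within a constant factor of the decision learner's regret using $O(\log(1/\epsilon))$ times as many labels. Here the constants may depend on $S$.

**Proposition 3 (Matroids).** *Let $S_0\subset\{0,1\}^d$ consist of the bases of a matroid with at least two bases, and let $S$ be its normalization. Put $\omega=\mathbb E\max_{w\in S_0}\Gamma^\top w$, where $\Gamma\sim N(0,I_d)$. If $\epsilon\le\tau/(144\log d)$, then*
$$c_0\,\frac\omega d\sqrt{\frac\epsilon\tau}\ \le\ \kappa^*(\epsilon)\ \le\ C\,\frac\omega d\sqrt{\frac\epsilon\tau}.$$

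For fixed $\tau$ and $\epsilon$ in this range, we obtain the following orders.

| Decision | $\omega$ | $1/\kappa^*(\epsilon)$ |
|---|---|---|
| One of three doses for each of $d/3$ drugs | $d$ | $1/\sqrt\epsilon$ |
| One of $d$ therapies | $\sqrt{\log d}$ | $d/\sqrt{\epsilon\log d}$ |
| A spanning tree of the complete graph on $v\ge3$ vertices | $v\sqrt{\log v}$ | $v/\sqrt{\epsilon\log v}$ |

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

For a randomly oriented region, the largest label saving from decision-focused acquisition is the reciprocal of the decision-relevant fraction, up to a logarithm and a constant change in accuracy. Prediction error is therefore a nearly optimal target for acquisition on all classes when this fraction is large. When the fraction is small, it is an inefficient target on some class.

We do not know whether the factor $\log(1/\epsilon)$ is necessary, or what the best dependence on $\tau$ is. The classes in Theorem 2 are built from codes, and natural classes may permit smaller savings. The results also concern optimal label complexities. Algorithm 1 involves a nonconvex minimization, and we do not claim that any particular uncertainty sampling rule attains $N_{\rm pred}$.

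## A COMPLEMENTARY PROOFS

Throughout, write $\hat c=c+g$ and $\tilde c=\hat c+\Delta$. The direction of $\hat c$ is uniform, and $\|\hat c\|\ge1$.

*Proof of Lemma 3.* Lemma 1(b), with $w=w^*(\tilde c)$, gives
$$\ell(c+g/2,c)=\ell(c+\hat c,c)\le\ell(\tilde c,c)+\ell(\tilde c,\hat c).$$
By Lemma 1(a), the left side has expectation
$$\mathbb E\big[1-(1+\|g\|^2/4)^{-1/2}\big]\ge\mathbb E\|g\|^2/9\ge\theta^2/27.$$
The first claim follows because $1/27-1/60\ge1/50$. Optimality of $w^*(\tilde c)$ also gives
$$\ell(\tilde c,\hat c)\le\Delta^\top\big(w^*(\hat c)-w^*(\tilde c)\big).\tag{9}$$
The right side is at most $D_S\|\Delta\|$, which proves the second claim. $\square$

*Proof of Proposition 2.* (a) Since $\|\hat c\|\ge1$, we have $\|w^*(\hat c)-w^*(\tilde c)\|\le2L\|\Delta\|$. Lemma 3 and (9) give $\theta^2/50\le2L\,\mathbb E\|\Delta\|^2$.

(b) Alexandrov's theorem states that, at almost every point, a finite convex function has a second-order expansion and its subdifferential has the corresponding first-order expansion [Villani, 2009, Theorem 14.25]. Apply it to $-z$. For almost every $c$, the matrix $H=-Dw^*(c)$ is symmetric and positive semidefinite, and
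$$\ell(c+v,c)=z(c+v)-z(c)-v^\top w^*(c+v)=\tfrac12v^\top Hv+o(\|v\|^2).$$

Homogeneity gives $Hc=0$. Choose $B$ such that $E=\{0<\|H\|\le B\}$ has positive $\sigma$-measure. Write $g=\theta g_1$. Then $q=\mathbb E[g_1^\top Hg_1\mathbf 1_E]>0$. For $c\in E$,
$$\liminf_{\theta\to0}\ \theta^{-2}\inf_\Delta\big\{\ell(c+g+\Delta,c)+B\|\Delta\|^2\big\}\ge\tfrac14g_1^\top Hg_1.$$
For $\|\Delta\|\ge\theta$, the penalty alone suffices. For smaller $\Delta$, use the expansion and $(g+\Delta)^\top H(g+\Delta)\ge\frac12g^\top Hg-B\|\Delta\|^2$.

Fatou's lemma now gives $\tau+B\liminf_{\theta\to0}\kappa(\theta)\ge q/4$. Take $\tau\le q/8$, and use Lemma 3 for $\theta$ bounded away from zero. $\square$

*Proof of Proposition 3.* In this proof, regrets of bases are unnormalized. They equal $W$ times the normalized regrets, where $W=\omega/\mathbb E\|\Gamma\|\ge\omega/\sqrt d$.

For a cost vector $c$ with unique optimal basis $B^*$, let $t_i(c)$ be the least regret of a basis that differs from $B^*$ in element $i$. Set $t_i=\infty$ if there is none.

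For any basis $B$, there is a bijection $f:B^*\setminus B\to B\setminus B^*$ such that each $B^*-i+f(i)$ is a basis [Brualdi, 1969]. Each exchange costs at least $\max\{t_i,t_{f(i)}\}$. Therefore
$$c(B)-c(B^*)\ge\tfrac12\sum_{i\in B\triangle B^*}t_i(c).\tag{10}$$

*Counting near ties.* There is a threshold $T_i$, possibly infinite and depending only on the other coordinates, such that $i\in B^*$ exactly when $c_i<T_i$. Moreover, $t_i=|c_i-T_i|$. For standard Gaussian costs with density $\varphi$, integrating each coordinate gives $\omega=\sum_i\mathbb E\varphi(T_i)$. Since there are two bases, $\omega\ge1/\sqrt\pi$.

Let $|y|\le s$. If $|T|\le\sqrt{2\log d}+s$, then $\varphi(T+y)\le\varphi(T)\exp(s\sqrt{2\log d}+s^2)$. Otherwise, $\varphi(T+y)\le1/d$. Hence
$$\sum_i\mathbb P(t_i(\Gamma)\le s)\le C\omega s\exp(s\sqrt{2\log d}+s^2).$$
The norm of $\Gamma$ is independent of its direction and is at most $2\sqrt d$ with probability at least $3/4$. For $c\sim\sigma$ and all $s>0$, it follows that
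$$\sum_i\mathbb P\big(t_i(c)\le s/\sqrt d\big)\le C\omega s\exp(8s^2\log d).\tag{11}$$

*Upper bound.* Take $\theta=\sqrt{\epsilon/\tau}$. Set $\Delta_i=-g_i$ when $|g_i|\ge t_i(c)/2$, and set $\Delta_i=0$ otherwise. By (10), the optimal basis is unchanged, so the loss is zero.

Given $c$, the standard spherical tail bound gives $\mathbb P(|g_i|\ge u\theta/\sqrt d)\le2\exp(-u^2/2)$. Split according to the integer $u\ge1$ with $(u-1)\theta\le\sqrt d\,|g_i|<u\theta$, and apply (11) with $s=2u\theta$. Since $\theta^2\log d\le1/144$,
$$\mathbb E\|\Delta\|^2\le\frac{C\omega\theta^3}{d}\sum_{u\ge1}u^3\exp\Big(-\frac{(u-1)^2}{2}+32u^2\theta^2\log d\Big)\le\frac{C\omega\theta^3}{d}.$$

*Lower bound.* Fix any $\theta\le1/4$ and any feasible correction. Let $A$ be the symmetric difference of the bases chosen for $\hat c$ and $\tilde c$, and put $\rho=W\ell(\tilde c,\hat c)$. By (9) and (10),
$$\tfrac12\sum_{i\in A}t_i(\hat c)\le\rho\le\sum_{i\in A}|\Delta_i|.$$
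Consequently, for every $a>0$,
$$\rho\le\sum_{i\in A}\big(2|\Delta_i|-\tfrac12t_i(\hat c)\big)\le\frac{2\|\Delta\|^2}{a}+\frac12\sum_i(a-t_i(\hat c))_+.$$
Take $a=s/\sqrt d$ with $s\le1/\sqrt{\log d}$. Lemma 3 and (11) give
$$\frac{\omega\theta^2}{50}\le\frac{2d}{s}\,\mathbb E\|\Delta\|^2+C\omega s^2.$$
Choosing $s$ to be a small universal multiple of $\min\{\theta,1/\sqrt{\log d}\}$ yields
$$\kappa(\theta)\ge c_0\,\frac\omega d\min\{\theta,1/\sqrt{\log d}\}.$$
The minimum is at least $\sqrt{\epsilon/\tau}$ throughout the range that defines $\kappa^*(\epsilon)$. $\square$
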